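# Universal Equivariant Functional Networks for Arbitrary Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural functional network (NFN) takes the weights of another network as input. Equivariant NFNs are usually designed one architecture at a time: one finds the symmetry group of the weights, then solves for the layers that respect it. We show that neither step is necessary. We interleave the stable polynomial terms of Vo et al. (2025) with the nonlinear operations of the input network itself. For every architecture, the resulting NFN is equivariant to all hidden changes of basis that commute with these operations. It distinguishes two weights exactly when their minimal realizations are not isomorphic. On compact sets of minimal weights, it approximates every continuous invariant function and every continuous equivariant map. Generic weights of standard MLPs, CNNs and transformers are minimal. For analytic operations, one random set of features of polynomial size serves all targets. As an application, we determine exactly when MAGEP-NFN is universal on minimal ReLU weights, and show that a constant number of channels then suffices.

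## 1. Introduction

Neural functional networks predict properties of trained models, edit them, and serve as learned optimizers (Navon et al., 2023; Zhou et al., 2023). Their targets usually respect the symmetries of the input weights, and these symmetries depend on the architecture. The neurons of a ReLU network can be permuted and rescaled. Attention heads admit general linear changes of basis, and a residual stream with RMS normalization can be rotated.

The standard design identifies the group and derives layers for it. For permutations of MLP neurons, Dayan et al. (2026a) proved that the resulting models are universal on weights in general position. Their theory explicitly excludes scaling symmetries. For the larger, non-compact groups, linear equivariant layers are weak. Vo et al. (2025) therefore introduced MAGEP-NFN, whose layers combine products of weight matrices called *stable polynomial terms*.

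Their work leaves two questions. First, the expressivity of these inexpensive layers is supported only by experiments. Is anything lost by using them? Second, their method extends to operations such as normalization, softmax and pooling only once the symmetry group is known. Is there one construction for all architectures?

We answer both questions, starting from one observation. Stable polynomial terms transform correctly under *every* invertible change of basis in the hidden layers, so only the activation selects the group. If the activation is replaced by the operations of the input network, the NFN inherits the symmetry of that network. We prove that, on minimal weights, equivariance is then its only constraint.

### 1.1 Contribution

1. We define the Stable Term NFN (ST-NFN) for any architecture built from weight matrices and fixed nonlinear operations. It is equivariant without any knowledge of the group. We determine its separation power on all weights (Theorem 3.5).
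2. Our main result is that ST-NFNs are universal for invariant and equivariant targets on minimal weights (Theorem 3.6). For analytic operations, random features of polynomial size give an exact representation (Theorem 3.7).
3. We prove that generic MLP, CNN and transformer weights are minimal (Propositions 4.1 and 4.2).
4. We give a necessary and sufficient condition for the universality of MAGEP-NFN on minimal ReLU weights (Theorem 4.3). We also characterize the functions of norm-bounded ReLU networks that ST-NFNs approximate uniformly over all widths (Theorem 4.4).

### 1.2 Notations

Vectors are columns and covectors are rows. We write $e_j$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. Scalar functions, including $|\cdot|$ and $\operatorname{ReLU}$, act entrywise. Two nonzero vectors are *positively proportional* if one is a positive multiple of the other. Approximation is always uniform.

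**Organization.** Section 2 defines architectures and their symmetries. Section 3 contains the construction and the main theorems, and Section 4 applies them. Section 5 discusses related work and Section 6 concludes. The proofs are in the supplement.

## 2. Background: Architectures and Their Symmetries

**Definition 2.1 (Architecture).** An *architecture* consists of three finite sets:

- *nodes* $v$ with spaces $V_v=\mathbb R^{n_v}$, some of which are declared *visible*;
- *arrows* $e\colon s(e)\to t(e)$ between nodes;
- *operations*, which are fixed continuous maps $\sigma\colon V_{v_1}\times\dots\times V_{v_k}\to V_{v_0}$.

The *weight space* is $\mathcal U=\prod_e\mathbb R^{n_{t(e)}\times n_{s(e)}}$, with elements $U=([W]^{(e)})_e$. The *maps of $U$* are the linear maps $[W]^{(e)}$ together with the operations.

Inputs and outputs are visible nodes, and a bias is an arrow out of a visible copy of $\mathbb R$. The input network may be any computation that uses linear combinations and the maps of $U$. Cycles and repeated use of a map are allowed. This covers residual streams, recurrence, and weights shared between tokens or pixels.

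**Definition 2.2 (Symmetry group).** The group $G$ consists of all $g=(g_v)\in\prod_v\operatorname{GL}(V_v)$ such that $g_v$ is the identity at visible nodes and
$$\sigma(g_{v_1}x_1,\dots,g_{v_k}x_k)=g_{v_0}\,\sigma(x_1,\dots,x_k)$$
for every operation. It acts by $[gW]^{(e)}=g_{t(e)}[W]^{(e)}g_{s(e)}^{-1}$.

This action preserves the function computed by the input network. For a ReLU MLP with one node per layer, $G$ is the product of the groups of positive monomial matrices (Godfrey et al., 2022; Tran et al., 2024).

A map $F$ on a subset $K\subseteq\mathcal U$ is *invariant* if $F(gU)=F(U)$ whenever $U,gU\in K$. It is *equivariant* if instead $F(gU)=gF(U)$.

We call an operation *tame* if it is locally Lipschitz and is $C^1$ on an open set of full measure. ReLU, max-pooling and all $C^1$ maps are tame. We write $\partial_j\sigma$ for the Jacobian in the $j$-th argument on the largest open set where $\sigma$ is $C^1$, and set it to zero elsewhere. The Jacobian of $[W]^{(e)}$ is $[W]^{(e)}$ itself.

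## 3. Invariant and Equivariant Stable Term Networks

### 3.1 Stable terms

**Definition 3.1 (Stable terms).** *Vector terms* are the expressions generated by the following rules.

- A constant vector at a visible node is a vector term.
- A real linear combination of vector terms at the same node is a vector term.
- If $f\colon V_{v_1}\times\dots\times V_{v_k}\to V_{v_0}$ is a map of $U$ and each $x_j$ is a vector term at $v_j$, then $f(x_1,\dots,x_k)$ is a vector term at $v_0$.

*Covector terms* are generated from the constant covectors at visible nodes by linear combinations and one further rule. If $\xi$ is a covector term at $v_0$, and $f,x_1,\dots,x_k$ are as above, then $\xi\,\partial_jf(x_1,\dots,x_k)$ is a covector term at $v_j$.

A *scalar term* is a coordinate of a vector term at a visible node.

For an MLP, the columns of
$$X^{(i)}=\sigma\big([W]^{(i)}X^{(i-1)}\Phi^{(i)}+[b]^{(i)}\Psi^{(i)}\big)$$
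are vector terms, where $X^{(0)},\Phi^{(i)},\Psi^{(i)}$ are learnable. This is a batched forward pass in which the batch is mixed between layers. Covector terms are the analogous backward passes.

Write $[W]^{(s,t)}=[W]^{(s)}\cdots[W]^{(t+1)}$. Without using any operation, we obtain the columns of $[W]^{(s,0)}$, the vectors $[W]^{(s,t)}[b]^{(t)}$, and the rows of $[W]^{(L,t)}$. The terms $[bW]$ and $[WW]$ of Vo et al. are sums of outer products of these.

**Proposition 3.2 (Stability).** *For $g\in G$, a vector term $x$ at $v$, and a covector term $\xi$ at $v$, we have*
$$x(gU)=g_v\,x(U),\qquad \xi(gU)=\xi(U)\,g_v^{-1}.$$

**Definition 3.3 (ST-NFN).** An *invariant ST-NFN* is a ReLU MLP applied to finitely many scalar terms. An *equivariant ST-NFN* is a map $E\colon\mathcal U\to\mathcal U$ whose components are finite sums
$$[E(U)]^{(e)}=\sum_a I_a(U)\,x_a(U)\,\xi_a(U).$$
Here $I_a$ is an invariant ST-NFN, $x_a$ is a vector term at $t(e)$, and $\xi_a$ is a covector term at $s(e)$.

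The group does not appear in this definition. Proposition 3.2 nevertheless shows that these networks are $G$-invariant and $G$-equivariant, respectively.

### 3.2 Separation power

A *realization* of an architecture is obtained by replacing the non-visible spaces with arbitrary finite-dimensional spaces, the arrows with linear maps, and the operations with continuous maps. Every $U\in\mathcal U$ is a realization, and vector terms can be evaluated on any realization. A *morphism* is a family of linear maps, equal to the identity at visible nodes, that commutes with all arrows and operations.

**Definition 3.4 (Minimal realization).** The *reachable spaces* of $U$ are
$$R_v=\{x(U): x\text{ a vector term at }v\}.$$
A family of subspaces $N_v\subseteq R_v$ is *null* if it vanishes at visible nodes and
$$f(r_1+\nu_1,\dots,r_k+\nu_k)-f(r_1,\dots,r_k)\in N_{v_0}$$
for every map $f$ of $U$, all $r_j\in R_{v_j}$, and all $\nu_j\in N_{v_j}$.

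A sum of null families is null, so there is a largest null family $N$. The maps of $U$ descend to the quotients $R_v/N_v$ and define the *minimal realization* $\overline U$. We call $U$ *minimal* if $R_v=V_v$ and $N_v=0$ for all $v$.

Intuitively, $U$ is minimal when every hidden direction can be produced and every hidden direction has a visible effect. Write $U\sim U'$ if all scalar terms agree on $U$ and $U'$.

**Theorem 3.5 (Exact separation power).** *For every architecture:*

1. *$U\sim U'$ if and only if $\overline U$ and $\overline{U'}$ are isomorphic.*
2. *If $U,U'\in\mathcal U$ are minimal, then $U\sim U'$ if and only if $U'=gU$ for some $g\in G$.*
3. *On any compact $K\subset\mathcal U$, invariant ST-NFNs approximate exactly the continuous functions that are constant on the classes of $\sim$.*

### 3.3 Universality

**Theorem 3.6 (Main theorem).** *Let $K$ be a compact set of minimal weights of any architecture. Invariant ST-NFNs approximate every continuous $G$-invariant function $K\to\mathbb R$. If the operations are tame, equivariant ST-NFNs approximate every continuous $G$-equivariant map $K\to\mathcal U$.*

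*Remark (Minimality is needed).* Take a ReLU network with $[W]^{(1)}=(1,1)^\top$, $[W]^{(2)}=(c,-c)$ and zero biases. No scalar term depends on $c$, although the path norm $2|c|$ is a continuous invariant.

*Remark (Comparison to probing).* Evaluating the input network on chosen inputs does not give the theorem, even generically. A ReLU neuron in the second hidden layer with negative incoming weights and negative bias is never active. Its outgoing weights therefore do not affect the function. Such weights form an open set, and almost all of them are minimal by Proposition 4.1.

For analytic operations, the terms can be fixed in advance. Let $D=\dim\mathcal U$ and $\bar n=\sum_v n_v$, and let $\kappa$ be the total number of arguments of all arrows and operations. Appendix C.2 defines an explicit program with coefficient vector $\theta$ that evaluates at most $3\bar n\kappa$ maps or vector–Jacobian products. It returns a linear combination $y$ of scalar terms. For each node it also returns a square matrix $X_v$ whose columns are vector terms, and a square matrix $\Xi_v$ whose rows are covector terms.

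**Theorem 3.7 (Polynomial size).** *Suppose the operations are real analytic. Run the program with coefficients $\theta_1,\dots,\theta_{2D+3}$, obtaining $y_i,X_{i,v},\Xi_{i,v}$, and put $Y=(y_i)_i$. For Lebesgue almost every choice of coefficients, the following hold.*

1. *For all $U,U'\in\mathcal U$, we have $Y(U)=Y(U')$ if and only if $U\sim U'$.*
2. *On every compact set of minimal weights, every continuous invariant function equals $\rho\circ Y$, and every continuous equivariant map equals*
$$[F(U)]^{(e)}=\sum_{i=1}^{2D+3}X_{i,t(e)}(U)\;\rho_{i,e}(Y(U))\;\Xi_{i,s(e)}(U),$$
*for a continuous function $\rho$ and continuous matrix-valued functions $\rho_{i,e}$.*

The functions $\rho$ and $\rho_{i,e}$ are unconstrained. Learning with symmetry thus reduces to ordinary learning on $2D+3$ random features.

## 4. Applications

### 4.1 MLPs, CNNs and transformers

Consider an MLP with $L\ge2$ layers, widths $n_0,\dots,n_L$, and a continuous non-polynomial activation $\sigma$. For a hidden neuron in layer $i$, its *incoming row* is its row of $([W]^{(i)},[b]^{(i)})$. Its *outgoing column* is its column of $[W]^{(i+1)}$.

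**Proposition 4.1 (MLPs).** *Suppose all incoming rows and outgoing columns are nonzero, and no two incoming rows in a layer are proportional. Then $U$ is minimal. For ReLU, replacing "proportional" by "positively proportional" gives a necessary and sufficient condition.*

Adding arrows or operations between existing nodes preserves minimality. The proposition therefore also covers pooling, normalization, and convolutions with one arrow per kernel offset.

A transformer has a residual node $S=\mathbb R^d$, an embedding $W_E$, an unembedding $W_U$, and a tame normalization $S\to S$. Normalization gains are absorbed into adjacent matrices. Each block has its own

- feedforward node $H=\mathbb R^m$, with activation $\sigma$ and arrows $W_1,b_1,W_2$;
- query and key nodes $(\mathbb R^{d_k})^h$ and value node $(\mathbb R^{d_v})^h$, with arrows $W_Q,W_K,W_V,W_O$.

Attention over $T\ge2$ tokens is an operation into the value node. Its head $a$ is
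$$\operatorname{Att}(q,k_1,\dots,k_T,v_1,\dots,v_T)^a=\sum_{t}\operatorname{softmax}_t\big(\langle q^a,\Theta_tk_t^a\rangle\big)\,v_t^a .$$
The $\Theta_t$ are fixed invertible matrices, which allows rotary encodings.

**Proposition 4.2 (Transformers).** *If $hd_k,hd_v\le d\le m$, then all transformer weights outside a proper algebraic subset are minimal.*

For scalar $\Theta_t$ and RMS normalization, $G$ contains $\operatorname{O}(d)$. In each block it also contains $(\operatorname{GL}_{d_k}\times\operatorname{GL}_{d_v})\wr\mathcal S_h$ and the symmetries of $\sigma$. Theorem 3.6 gives universality for the whole group. Changing the normalization or the positional encoding changes $G$, but requires no new derivation.

### 4.2 The expressive power of MAGEP-NFN

We now fix $\sigma=\operatorname{ReLU}$ and recall the equivariant layer of Vo et al. (2025, Appendix C.5). Its input and output have several channels, each a copy of $\mathcal U$. Each output channel is a linear combination of the following terms, computed within single input channels:
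$$\begin{aligned}
[E(W)]^{(i)}&:\quad [W]^{(i)},\quad [W]^{(i,0)}\Psi[W]^{(L,i-1)},\quad [b]^{(i)}\Psi[W]^{(L,i-1)};\\
[E(b)]^{(i)}&:\quad [b]^{(i)},\quad [W]^{(i,t)}[b]^{(t)},\quad [W]^{(i,0)}u,\quad [W]^{(i,0)}\Psi[W]^{(L,0)}u,\quad [b]^{(i)}\Psi[W]^{(L,0)}u.
\end{aligned}$$
The $\Psi$'s and $u$'s are learnable. Terms of $[E(W)]^{(L)}$ may be multiplied by constant matrices on the left. Terms of $[E(W)]^{(1)}$ may be multiplied on the right, and also include $[b]^{(1)}u^\top$. The vector $[E(b)]^{(L)}$ may be any affine function of its terms, and the invariant layer has the same form.

By a MAGEP-NFN we mean a composition of these layers and entrywise ReLU, in any order.

**Theorem 4.3 (MAGEP-NFN).** *There is an absolute constant $d_0$ such that the following holds for every depth, all widths, and every compact set $K$ of minimal ReLU weights.*

1. *MAGEP-NFNs with at most $d_0$ channels approximate every continuous invariant function on $K$.*
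2. *They approximate every continuous equivariant map $K\to\mathcal U$ if and only if no $U\in K$ has two hidden neurons in one layer with positively proportional outgoing columns. If this condition fails, no number of channels suffices.*

Universality thus needs only a constant multiple of the memory that stores $U$. The condition in part 2 is generic when $n_2,\dots,n_L\ge2$. It fails at *every* minimal weight when $n_L=1$ and $n_{L-1}\ge3$. For such scalar-output networks MAGEP-NFN is never equivariantly universal, whereas ST-NFN is.

### 4.3 One functional network for all widths

Fix $L,n_0,n_L$ and $M>0$. Let $\mathcal B_M$ be the set of ReLU networks of arbitrary hidden widths in which every row of every $([W]^{(i)},[b]^{(i)})$ has $\ell^1$-norm at most $M$. For networks of equal widths, let $\operatorname{dist}(U,U')$ be the largest $\ell^1$-distance between corresponding rows.

**Theorem 4.4 (All widths).** *A function $F\colon\mathcal B_M\to\mathbb R$ is a uniform limit of invariant ST-NFNs if and only if*

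1. *$F(U)=F(U')$ whenever $U\sim U'$, and*
2. *$F$ is uniformly continuous for $\operatorname{dist}$, with a modulus independent of the widths.*

*Each approximant is computed by a single MAGEP-NFN for all widths.*

Here $U\sim U'$ has a concrete meaning. Repeatedly merge neurons with positively proportional incoming rows, and delete neurons with a zero incoming row or outgoing column. Two networks are equivalent exactly when the results agree up to permutation and scaling.

## 5. Related Work

**Equivariant functional networks.** Permutation equivariant NFNs were introduced by Navon et al. (2023) and Zhou et al. (2023). Lim et al. (2024) and Zhou et al. (2024) extended them to many architectures. Scaling and sign symmetries are treated by Kalogeropoulos et al. (2024), Tran et al. (2024) and Vo et al. (2025). Tran et al. (2025) and Wolanowsky et al. (2026) design NFNs for transformers from a description of their symmetries. Our Section 2 follows the quiver viewpoint of Armenta and Jodoin (2021) and the intertwiner groups of Godfrey et al. (2022).

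**Expressivity.** The closest result is the permutation universality theorem of Dayan et al. (2026a). Kalogeropoulos et al. (2024) simulate forward and backward passes. Putterman et al. (2024) prove invariant universality for the general linear symmetry of full-rank LoRA factors. Sarangi et al. (2026) study identifiability and universality from finitely many probes of an MLP, and process hidden responses with a model designed for permutations. Ma et al. (2026) study transfer across widths for graph metanetworks. To our knowledge, no earlier theorem gives equivariant universality for the monomial group or the transformer group, or for an unspecified group.

**Origins of the tools.** The proof of Theorem 3.5 adapts the classical uniqueness argument for minimal realizations. That argument is due to Kalman (1963) for linear systems, and a multilinear version for tree series appears in Bozapalidis and Alexandrakis (1989). Combining covariant features with invariant coefficients is a standard device (Villar et al., 2021; Dayan et al., 2026b). Lemma A.1(a) is a classical fact about ridge functions (Pinkus, 2015). Theorem 3.7 uses the finite witness theorem of Amir et al. (2023), which has a precursor in Sontag (2002).

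## 6. Conclusion

Stable polynomial terms and the input network's own operations are enough to build a universal equivariant functional network. The symmetry group never has to be computed.

The results have three limitations. The group $G$ contains only linear changes of basis at the declared nodes, so it omits symmetries such as shifts of a key bias. Universality is proved only on minimal weights. Finally, we do not bound the size of the readout MLPs or the depth in Theorem 4.3, and we have not studied training.

---

# Supplement

## A. Preliminaries

Let $\Delta_h\sigma(t)=\sigma(t+h)-\sigma(t)$. We use Fréchet's theorem: if $\sigma$ is continuous and, for some $k$, $\Delta_h^k\sigma=0$ for all $h$, then $\sigma$ is a polynomial.

**Lemma A.1.** *Let $\sigma\colon\mathbb R\to\mathbb R$ be continuous and not a polynomial, and let $Z,N\subseteq\mathbb R^n$ be subspaces.*

*(a) If the coordinate functions on $Z$ are nonzero and pairwise non-proportional, then $\sigma(Z)$ spans $\mathbb R^n$.*

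*(b) Suppose $\sigma(r+\nu)-\sigma(r)\in N$ for all $r\in\mathbb R^n$ and $\nu\in N$. If some $\nu\in N$ has $\nu_j\ne0$, then $e_j\in N$.*

*Proof.* (a) Suppose $\sum_kc_k\sigma(z_k)=0$ on $Z$, with $c_j\neq0$. For each $k\ne j$, choose $u^k\in Z$ with $u^k_k=0$ and $u^k_j=1$. Taking a difference along each $hu^k$ removes every summand except the $j$-th. Since $z_j$ takes all real values, $\Delta_h^{n-1}\sigma=0$ for all $h$. This is a contradiction.

(b) There are $h,t,t'$ with $\Delta_h\sigma(t)\ne\Delta_h\sigma(t')$. Scale $\nu$ so that $\nu_j=h$. Subtracting the cases $r=te_j$ and $r=t'e_j$ gives a nonzero multiple of $e_j$. ∎

For a linear space $Z$ of vectors or functions, put $Z^+=\operatorname{span}\operatorname{ReLU}(Z)$. Since $z=\operatorname{ReLU}(z)-\operatorname{ReLU}(-z)$, we have $Z\subseteq Z^+$.

**Lemma A.2.** *For a subspace $Z\subseteq\mathbb R^n$, the space $Z^{++}$ is cut out by those relations $z_j=0$ and $z_j=\lambda z_k$ with $\lambda>0$ that hold on $Z$. In particular, it is closed under ReLU.*

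*Proof.* ReLU and linear combinations preserve these relations. Discard the zero coordinates, and keep one coordinate from each positively proportional class. On $Z^+$, the remaining coordinates are not positively proportional, because $Z\subseteq Z^+$. Nor are they negatively proportional: if $z\in Z$ has $z_k>0$, then $\operatorname{ReLU}(z)$ has a positive $k$-th entry and no negative entry. Now apply Lemma A.1(a) to $Z^+$. ∎

## B. Stable Terms and Invariant Networks

### B.1 Proof of Proposition 3.2

By induction on terms, a morphism carries the value of each vector term to the value of the same term. An element $g\in G$ is an isomorphism from $U$ to $gU$, which proves the first formula.

Let $f$ be a map of $U$ and $f'$ the corresponding map of $gU$. Then $f'\circ g=g_{v_0}\circ f$, so $g$ matches the largest open sets on which they are $C^1$. Hence $\partial_jf'(gx)=g_{v_0}\,\partial_jf(x)\,g_{v_j}^{-1}$ everywhere. The second formula follows by induction. ∎

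### B.2 Invariant partitions of unity

**Lemma B.1.** *Let $K\subset\mathcal U$ be compact. For each $U\in K$, let $O_U$ be a relatively open subset of $K$ containing $\{U'\in K:U'\sim U\}$. Then there are finitely many points $U_a\in K$ and invariant ST-NFNs $I_a\ge0$ such that $\sum_aI_a=1$ on $K$ and $I_a=0$ on $K\setminus O_{U_a}$.*

*Proof.* Scalar terms are continuous, and each point of the compact set $K\setminus O_U$ is separated from $U$ by one of them. So there are a finite list $y$ of scalar terms and $\delta>0$ with $\|y-y(U)\|_1\ge\delta$ on $K\setminus O_U$. The function
$$\psi_U=\min\Big(1,\ \operatorname{ReLU}\big(2-2\|y-y(U)\|_1/\delta\big)\Big)$$
equals $1$ near $U$ and vanishes on $K\setminus O_U$. By compactness, choose finitely many $U_a$ with $\max_a\psi_{U_a}=1$ on $K$. Put
$$I_a=\max_{c\le a}\psi_{U_c}-\max_{c<a}\psi_{U_c},$$
where an empty maximum is $0$. Then $0\le I_a\le\psi_{U_a}$, and the sum telescopes to $1$ on $K$. Maxima, minima and the $\ell^1$-norm are computed exactly by ReLU MLPs. ∎

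### B.3 Proof of Theorem 3.5

*Part 1.* The inclusion of the reachable spaces into $U$ and their projection onto $\overline U$ are morphisms. Hence $U\sim\overline U$, which proves the "if" direction.

The realization $\overline U$ is minimal. All of its vectors are reachable. A null family of $\overline U$ pulls back to a null family of $U$, and so is zero. It remains to show that two minimal realizations with $U\sim U'$ are isomorphic.

Let $V_v$ and $V'_v$ be their spaces, and put
$$\Gamma_v=\{(x(U),x(U')):x\text{ a vector term at }v\}\subseteq V_v\times V'_v.$$
Each $\Gamma_v$ is a linear subspace that projects onto both factors. At a visible node it is the diagonal. The family $\Gamma$ is closed under each pair $(f,f')$ of corresponding maps.

We claim that $N_v=\{\nu:(\nu,0)\in\Gamma_v\}$ is a null family of $U$. It vanishes at visible nodes. Let $r=(r_j)$ be arguments of a map $f$, and let $\nu_j\in N_{v_j}$. Choose $r'_j$ with $(r_j,r'_j)\in\Gamma_{v_j}$. Then also $(r_j+\nu_j,r'_j)\in\Gamma_{v_j}$. Applying $(f,f')$ to both tuples and subtracting gives
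$$\big(f(r+\nu)-f(r),\,0\big)\in\Gamma_{v_0}.$$
This proves the claim, so $N=0$ by minimality.

The same argument applies to $U'$. Therefore $\Gamma_v$ is the graph of a linear bijection $g_v$. Since $\Gamma$ is closed under the maps, $g$ is an isomorphism.

*Part 2.* A minimal weight is its own minimal realization. An isomorphism between two elements of $\mathcal U$ is precisely an element of $G$ carrying one to the other.

*Part 3.* Uniform limits of invariant ST-NFNs are continuous and constant on classes. Conversely, let $F$ be such a function. Apply Lemma B.1 to the sets $O_U=\{U'\in K:|F(U')-F(U)|<\varepsilon\}$. The network $\sum_aF(U_a)I_a$ is within $\varepsilon$ of $F$. ∎

## C. Equivariant Networks

### C.1 Proof of Theorem 3.6

The invariant statement follows from parts 2 and 3 of Theorem 3.5. The equivariant statement needs two lemmas.

**Lemma C.1.** *Suppose the operations are tame and $U$ is minimal. Then every covector at every node is the value at $U$ of a covector term that is continuous near $U$.*

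*Proof.* Let $C_v$ be the linear space of such values, and let $N_v\subseteq V_v$ be its annihilator. It suffices to show that $N$ is null. It vanishes at visible nodes.

Let $f$ be a map of $U$, let $c\in C_{v_0}$, and let $\nu=(\nu_j)$ with $\nu_j\in N_{v_j}$. Write $c=\xi(U)$ with $\xi$ continuous near $U$. Let $r$ be any point near which $f$ is $C^1$. By minimality, $r=(x_1(U),\dots,x_k(U))$ for some vector terms $x_j$. The covector term $\xi\,\partial_jf(x_1,\dots,x_k)$ is continuous near $U$, so $c\,\partial_jf(r)\,\nu_j=0$.

Thus the locally Lipschitz function $c\circ f$ has zero derivative in direction $\nu$ almost everywhere. By Fubini's theorem and absolute continuity, it is constant on almost every line parallel to $\nu$. By continuity, it is constant on all of them. As $c$ was arbitrary, $f(r+\nu)-f(r)\in N_{v_0}$ for every $r$. ∎

**Lemma C.2.** *Let $K$ be a compact set of minimal weights, and let $\mathcal E$ be a family of equivariant maps $\mathcal U\to\mathcal U$. Suppose that for each $U\in K$ and $A\in\mathcal U$, some $E\in\mathcal E$ is continuous near $U$ and satisfies $E(U)=A$. Then every continuous equivariant $F\colon K\to\mathcal U$ is a uniform limit of finite sums $\sum_aI_aE_a$, where $E_a\in\mathcal E$ and the $I_a\ge0$ are invariant ST-NFNs.*

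*Proof.* For $U\in K$, choose $E_U\in\mathcal E$ continuous near $U$ with $E_U(U)=F(U)$. By equivariance, the largest open set $\Omega_U$ on which $E_U$ is continuous contains the orbit $GU$, and $E_U=F$ on $K\cap GU$. Therefore
$$O_U=\{U'\in K\cap\Omega_U:\|E_U(U')-F(U')\|<\varepsilon\}$$
is relatively open and contains $K\cap GU$. By Theorem 3.5, the latter set is the class of $U$ in $K$. Lemma B.1 now gives, on $K$,
$$\Big\|F-\sum_aI_aE_{U_a}\Big\|\le\sum_aI_a\,\|F-E_{U_a}\|<\varepsilon. \qquad ∎$$

To finish the proof of Theorem 3.6, let $\mathcal E$ consist of the maps whose components are sums of products $x\xi$. At a minimal weight, vector terms take every value. By Lemma C.1, so do covector terms that are continuous nearby. Every matrix is a sum of outer products, so Lemma C.2 applies. Each sum $\sum_aI_aE_a$ is an equivariant ST-NFN. ∎

### C.2 Proof of Theorem 3.7

**The program.** Start with the standard basis vectors and covectors of the visible nodes. A *combination* is a linear combination of the vectors, or of the covectors, computed so far at a node. Each combination has its own coefficients, and $\theta$ lists all coefficients.

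1. Repeat $2\bar n$ times: apply every map once, with combinations as arguments.
2. Repeat $\bar n$ times: for every map $f$ and argument $j$, compute $\xi\,\partial_jf(x_1,\dots,x_k)$, where $\xi,x_1,\dots,x_k$ are combinations.
3. Let $y$ be a linear combination of the coordinates of the vectors at visible nodes. Let the columns of $X_v$ and the rows of $\Xi_v$ be combinations.

Put $J=\prod_v\det X_v\det\Xi_v$. Both $y$ and $J$ are analytic in $(U,\theta)$.

**If $U\not\sim U'$, then $y(U;\theta)\ne y(U';\theta)$ for some $\theta$.** At each node, consider the span of the pairs $(x(U),x(U'))$ computed so far. If these spans are not closed under the maps, suitable coefficients in the next round increase their total dimension. That dimension is at most $2\bar n$, so we can make the spans closed by the end of step 1. They then contain the pairs of values of all vector terms. Hence some computed vector at a visible node differs on $U$ and $U'$.

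**If $U$ is minimal, then $J(U;\theta)\ne0$ for some $\theta$.** The same greedy choice makes the vectors of step 1 span every $V_v$. In step 2, it makes the spans of the covectors closed under $\xi\mapsto\xi\,\partial_jf(r)$ for all $f,j,r$. By Lemma C.1, these spans contain all covectors. We can therefore make every $X_v$ and $\Xi_v$ invertible.

**Random coefficients.** We use the following case of Amir et al. (2023, Theorem 3.4). Let $\varphi\colon\mathbb R^p\times\mathbb R^q\to\mathbb R$ be analytic. For almost every $(\theta_1,\dots,\theta_{2p+1})$ and for all $z,z'$, the equalities $\varphi(z;\theta_i)=\varphi(z';\theta_i)$ for all $i$ imply $\varphi(z;\theta)=\varphi(z';\theta)$ for all $\theta$.

Apply this with $p=D+1$ to
$$\varphi(U,\tau;\theta)=y(U;\theta)+\tau J(U;\theta).$$
Comparing $(U,0)$ with $(U',0)$ proves part 1. Comparing $(U,1)$ with $(U,0)$ shows that each minimal $U$ has $J(U;\theta_i)\ne0$ for some $i$.

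**Representation.** Let $K$ be a compact set of minimal weights. Then $Y\colon K\to Y(K)$ is a quotient map whose fibers are the sets $K\cap GU$. So every continuous invariant function factors continuously through $Y$.

The sets $K_i=\{U\in K:J(U;\theta_i)\ne0\}$ are relatively open and cover $K$. By Proposition 3.2 they are unions of fibers, so the sets $Y(K_i)$ form an open cover of $Y(K)$. For a continuous equivariant $F$, the matrix
$$X_{i,t(e)}^{-1}\,[F]^{(e)}\,\Xi_{i,s(e)}^{-1}$$
is continuous and invariant on $K_i$. It therefore equals $c_{i,e}\circ Y$ with $c_{i,e}$ continuous on $Y(K_i)$.

Take a partition of unity $\chi_i$ on $Y(K)$ with supports inside $Y(K_i)$. The functions $\rho_{i,e}=\chi_ic_{i,e}$, extended by zero, give the stated formula. Tietze's theorem extends $\rho$ and $\rho_{i,e}$ to $\mathbb R^{2D+3}$. ∎

## D. Minimality of Standard Architectures

**Proof of Proposition 4.1.** Suppose $R_{i-1}=V_{i-1}$. Then $R_i$ contains the column space $Z_i$ of $([W]^{(i)},[b]^{(i)})$, and Lemma A.1(a) gives $R_i=V_i$. By induction, every vector is reachable.

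Next suppose $N_{i+1}=0$, which holds at the output. If $N_i\ne0$, then Lemma A.1(b) gives $e_j\in N_i$ for some $j$. This forces $[W]^{(i+1)}e_j=0$, contrary to the hypothesis. By downward induction, $N=0$.

For ReLU, Lemma A.2 shows that $R_i=Z_i^{++}$ when $R_{i-1}=V_{i-1}$. This equals $V_i$ exactly when the incoming rows are nonzero and no two are positively proportional. If all vectors are reachable and neuron $j$ has a zero outgoing column, then $\mathbb Re_j$ defines a nonzero null family. The condition is therefore also necessary. ∎

**Proof of Proposition 4.2.** Impose the following conditions in every block. Each fails only on a proper algebraic subset.

- The rows of $(W_1W_E,\,b_1)$ are nonzero and pairwise non-proportional.
- The matrix $W_UW_2$ has no zero column.
- The matrices $W_1,W_O$ are injective, and $W_2,W_Q,W_K,W_V$ are surjective.

Lemma A.1(a) shows that all of $H$ is reachable. By surjectivity, so are $S$ and the query, key and value nodes.

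Let $N$ be a null family. If $N_H\neq0$, then Lemma A.1(b) gives $e_j\in N_H$ for some $j$. This forces $W_UW_2e_j=0$, so in fact $N_H=0$. Injectivity of $W_1$ gives $N_S=0$. Injectivity of $W_O$ then shows that $N$ vanishes at the value node.

Consequently, shifting $q$ or $k_1$ by a null vector does not change the attention output. Set $k_t=0$ and $v_t=0$ for $t\ge2$, and take every $v_1^a\neq0$. Head $a$ then outputs
$$\frac{\exp z}{\exp z+T-1}\,v_1^a,\qquad z=\langle q^a,\Theta_1k_1^a\rangle,$$
which determines $z$. This bilinear form is nondegenerate, so $N$ also vanishes at the query and key nodes. ∎

## E. Proof of Theorem 4.3

### E.1 Instructions

Each channel has one *slot* of each type $[W]^{(i)}$ and $[b]^{(i)}$. By the formulas of Section 4.2, one layer can write any of the following into a slot of the matching type, leaving all other slots unchanged:

- (I1) a linear combination of slots of that type;
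- (I2) $[W]^{(1)}u$, $[W]^{(i)}[b]^{(i-1)}$, $[b]^{(1)}u^\top$, or an affine image of $[b]^{(L)}$;
- (I3) the matrix $[b]^{(i)}\mathbf 1^\top[W]^{(L,i-1)}$;
- (I4) the vector $[b]^{(i)}\mathbf 1^\top[W]^{(L,0)}\mathbf 1$.

We can also (I5) apply ReLU to a single slot. To do so, temporarily double the channels by $z\mapsto(z,-z)$ and apply ReLU. Then keep the first copy in the chosen slot, and subtract the two copies in all other slots.

A *field* is a function on $\mathcal U$ with values in one slot type. Call a family of fields *cheap* if each member can be computed by these instructions with a number of channels bounded by an absolute constant, keeping $U$ in a reserved channel. Two rules preserve cheapness.

- We may apply one instruction to cheap fields. Compute its arguments in turn, reusing the scratch channels, and collect them in one extra channel.
- We may take the linear span of a cheap family, using one extra channel as an accumulator.

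We use these rules a bounded number of times. All fields obtained in this way are continuous and equivariant.

### E.2 Vector terms and invariants

Let $\mathcal S_0$ be the space of constant input vectors, and define
$$\mathcal Z_i=[W]^{(i)}\mathcal S_{i-1}+\mathbb R[b]^{(i)},\qquad \mathcal S_i=\mathcal Z_i^{++}\quad(0<i<L),\qquad \mathcal S_L=\mathcal Z_L+\mathbb R^{n_L}.$$
For any $U,U'$, the spaces $\{(x(U),x(U')):x\in\mathcal S_i\}$ are closed under the weights. At hidden nodes they are closed under ReLU, by Lemma A.2. So they contain the pairs of values of all vector terms. In particular, $\mathcal S_i$ takes every value at a minimal weight, and $\mathcal S_L$ separates the orbits in $K$.

For $0<i<L$, an element of $\mathcal S_i$ has the form
$$\sum_a\alpha_a\operatorname{ReLU}\Big(\sum_c\beta_{ac}\operatorname{ReLU}\big([W]^{(i)}x_{ac}+\tau_{ac}[b]^{(i)}\big)\Big),\qquad x_{ac}\in\mathcal S_{i-1}.$$
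Evaluating it takes one working slot and two accumulators, all of type $[b]^{(i)}$. The recursive calls use only bias slots of lower layers. Hence three scratch channels, holding copies of the weight matrices, suffice for every depth. The families $\mathcal S_i$ are therefore cheap, including $\mathcal S_L$.

Let $\mathcal Y$ be the span of the coordinates of the elements of $\mathcal S_L$. It contains the constants. The span of $\exp(\mathcal Y)$ is an algebra that separates the orbits in $K$. By the Stone–Weierstrass theorem, it is dense in the continuous invariant functions on $K$. On a compact interval, $\exp$ is a uniform limit of linear combinations of shifted ReLUs, so $\mathcal Y^+$ is dense as well.

The fields $\phi e_1$ of type $[b]^{(L)}$, with $\phi\in\mathcal Y^+$, are cheap. This proves part 1.

### E.3 Sufficiency in part 2

Put $\gamma_i=\mathbf 1^\top|[W]^{(L)}|\cdots|[W]^{(i+1)}|$ for $1\le i\le L$, so that $\gamma_L=\mathbf 1^\top$. Put also
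$$B=|[W]^{(1)}|+|[b]^{(1)}|\mathbf 1^\top,\qquad \mu=\gamma_1B\mathbf 1.$$
On $K$, all entries of $\gamma_i$ are positive, and $\mu$ is a positive continuous invariant.

**Multiplying by invariants.** Let $\phi\in\mathcal Y^+$ and $x\in\mathcal S_i$. Instruction (I3) at the last layer produces $\phi e_1\mathbf 1^\top|[W]^{(L)}|$. Load a channel with the weight matrices
$$\phi e_1\mathbf 1^\top|[W]^{(L)}|,\ \ |[W]^{(L-1)}|,\ \dots,\ |[W]^{(2)}|,\ \ B,$$
and with $x$ in its $i$-th bias slot. Then (I4) produces $\phi\mu x$, so these fields are cheap. Since $\mu>0$, the factors $\phi\mu$ are dense in the continuous invariant functions on $K$.

**Spanning the weight matrices.** Fix $U\in K$ and $i\ge2$. Write $W=[W]^{(i)}$ and $W_\pm=\operatorname{ReLU}(\pm W)$. If a channel holds $|[W]^{(L)}|,\dots,|[W]^{(i+1)}|$, a field $P$ of type $[W]^{(i)}$, and a field $x$ of type $[b]^{(i)}$, then (I3) produces $x\gamma_iP$.

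For each $j$, choose $x_j\in\mathcal S_i$ with $x_j(U)=C(\mathbf 1-e_j)$, and set
$$P_j^\pm=\operatorname{ReLU}\big(\pm W-x_j\gamma_i|W|\big).$$
The row $\gamma_i|W|=\gamma_{i-1}$ is positive. So for large $C$, the matrix $P_j^\pm(U)$ agrees with $W_\pm$ in row $j$ and vanishes elsewhere. Consider the fields
$$A=\sum_{j,\pm}x_j^\pm\,\gamma_iP_j^\pm,\qquad x_j^\pm\in\mathcal S_i.$$
Their values at $U$ are all the matrices $Q\binom{W_+}{W_-}$ with $Q\in\mathbb R^{n_i\times2n_i}$.

The columns of $\binom{W_+}{W_-}$ are nonzero and nonnegative. By the hypothesis on $W$, no two of them are proportional. The entries of $Q\binom{W_+}{W_-}$ are therefore nonzero, pairwise non-proportional linear functions of $Q$. By Lemma A.1(a), the matrices $\operatorname{ReLU}(A(U))$ span $\mathbb R^{n_i\times n_{i-1}}$.

**Gluing.** At $U$, the fields $x\in\mathcal S_i$ span the bias slots, the fields $xu^\top$ with $x\in\mathcal S_1$ span the first weight slot, and the fields $\operatorname{ReLU}(A)$ span the others. By Lemma C.2, it suffices to approximate the product of each such field with a continuous invariant $I\ge0$.

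Let $\phi\mu\to I$ uniformly on $K$. Then $\phi\mu x\to Ix$ and $\phi\mu xu^\top\to Ixu^\top$. Replacing each $x_j^\pm$ by $\phi\mu x_j^\pm$ gives
$$\operatorname{ReLU}(\phi\mu A)\to I\operatorname{ReLU}(A).$$
All these approximating fields are cheap, and so are their linear combinations. Collecting them in one output channel proves sufficiency.

### E.4 Necessity in part 2

Suppose $[W]^{(i)}e_k=\lambda[W]^{(i)}e_l$ at some $U\in K$, with $i\ge2$, $k\ne l$ and $\lambda>0$. Every term of $[E(W)]^{(i)}$ is a left multiple of the matrix $[W]^{(i)}$ of some channel. Hence this relation between columns $k$ and $l$ persists in every channel under every layer. It also persists under ReLU, so every MAGEP-NFN output at $U$ satisfies it.

Choose $x\in\mathcal S_{i-1}$ with $x(U)=e_k$. Let $F$ have $i$-th weight matrix
$$[W]^{(i)}\operatorname{diag}(\gamma_{i-1})\operatorname{diag}(x),$$
and all other components zero. The scalings of $\gamma_{i-1}$ and $x$ cancel, so $F$ is continuous and equivariant. At $U$, column $k$ of this matrix is nonzero and column $l$ is zero. Thus $F(U)$ lies outside a linear subspace that contains all MAGEP-NFN outputs at $U$. ∎

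## F. Proof of Theorem 4.4

**Necessity.** On $\mathcal B_M$ we have $\|Wx\|_\infty\le M\|x\|_\infty$ and
$$\|Wx-W'x'\|_\infty\le\operatorname{dist}(U,U')\,\|x\|_\infty+M\|x-x'\|_\infty$$
for every arrow. By induction, each vector term is bounded and Lipschitz, with constants independent of the widths. Invariant ST-NFNs therefore satisfy both conditions, and both pass to uniform limits.

**Splitting and merging.** A vector term at a hidden layer assigns to a neuron with incoming row $z$ a value $h(z)$. The function $h$ is positively homogeneous and depends only on the term and the earlier layers. The next layer receives
$$\sum_jh(z_j)\,w_j, \tag{1}$$
where $z_j$ and $w_j$ are the incoming rows and outgoing columns. Any change to this layer that preserves (1) for all positively homogeneous $h$ therefore preserves $\sim$. Together with Theorem 3.5 and Proposition 4.1, this also justifies the description of $\sim$ in Section 4.3.

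**Sufficiency.** Let $\omega$ be the modulus of $F$, and fix $\delta>0$. For $0\le i\le L-1$ we construct $U_i\in\mathcal B_M$ with $|F(U_i)-F(U)|\le i\,\omega(\delta)$ such that

- its first $i$ layers do not depend on $U$;
- the columns of its next layer $Z$, including the bias, are fixed vector terms evaluated at $U$;
- its remaining layers are those of $U$.

Take $U_0=U$. Given $U_i$ with $i<L-1$, let $z_j$ be the rows of $Z$ and $w_j$ the corresponding outgoing columns. The dimension of $z_j$ does not depend on $U$. Choose a finite $\delta/2$-net $\{a_\alpha\}$ of the $\ell^1$-sphere of radius $M$ in that dimension. With $r(z)=\|z\|_1/M$, put
$$\psi_\alpha(z)=\min\Big(r(z),\ \operatorname{ReLU}\big(2r(z)-2\|z-r(z)a_\alpha\|_1/\delta\big)\Big),\qquad \lambda_\alpha=\max_{\beta\le\alpha}\psi_\beta-\max_{\beta<\alpha}\psi_\beta .$$
Then $\lambda_\alpha\ge0$ and $\sum_\alpha\lambda_\alpha=r$. Moreover, $\lambda_\alpha(z)>0$ implies $\|z/r(z)-a_\alpha\|_1<\delta$. Each $\lambda_\alpha$ is built from linear maps and ReLU without constants, so $(\lambda_\alpha(z_j))_j$ is a vector term evaluated at $U$.

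Now modify this layer in three steps.

1. Replace neuron $j$ by neurons $(j,\alpha)$ with outgoing columns $\lambda_\alpha(z_j)w_j$. Give neuron $(j,\alpha)$ the incoming row $z_j/r(z_j)$ if $\lambda_\alpha(z_j)>0$, and $a_\alpha$ otherwise. This preserves (1).
2. Change the incoming row of each neuron $(j,\alpha)$ to $a_\alpha$. This changes $F$ by at most $\omega(\delta)$.
3. Merge the neurons with the same $\alpha$ into one, with outgoing column $\sum_j\lambda_\alpha(z_j)w_j$. This preserves (1).

All three networks lie in $\mathcal B_M$, because $r(z_j)\le1$. The last one has the required properties, and we take it as $U_{i+1}$.

In $U_{L-1}$ all hidden layers are fixed, and the last layer is a matrix $Z(U)$ of scalar terms. Hence $F(U_{L-1})=\rho(Z(U))$, where $\rho$ is continuous on the compact set of matrices with row norms at most $M$. Approximating $\rho$ by a ReLU MLP and letting $\delta\to0$ proves sufficiency.

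Finally, with enough channels, instructions (I1), (I2) and (I5) compute any invariant ST-NFN. Their coefficients do not involve the hidden widths, so one MAGEP-NFN serves all widths. ∎
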